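# The Recovery Threshold for Principal Eigenportfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the top eigenpair of the sample correlation matrix of $N$ stocks over $T$ days in a one-factor model. Avellaneda, Healy, Papanicolaou, and Papanicolaou proved that it recovers the market betas when the spike is of order $N$, the ratio $N/T$ converges, and the scaled residual matrix has bounded norm. We find its first-order behavior as $T\to\infty$ for every diverging spike $\theta$ and every growth rate of $N$, with nonasymptotic error bounds. The residuals are assumed independent of the market, exchangeable in time, and independent across clusters of bounded size. No moment is assumed. Let $\gamma=N/(T-1)$, and let $K$ be the expected excess of the total standardized squared residual on the most volatile day over its daily average. The top eigenvalue is asymptotic to $\gamma+\max(\theta,K)$. Outside a window around $\theta=K$, the squared cosine between the top eigenvector and the standardized betas is $\theta/(\theta+\gamma)+o(1)$ when $\theta>K$ and $o(1)$ when $\theta<K$. For i.i.d. atomless residuals of finite variance and $N/T\to\eta\in(0,\infty)$, every diverging spike is recovered if and only if the residuals have a moment of some order above two. In that setting the threshold is at most $(1+o(1))\log T/\log\log T$, and the constant is sharp.

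**Key words.** eigenportfolios, sample correlation matrices, heavy tails, phase transition, nonbacktracking walks

**MSC codes.** 62H25, 60B20, 62P05

## 1. Introduction.

The principal eigenportfolio holds each stock in proportion to its entry in the top eigenvector of the sample correlation matrix, divided by its volatility. Avellaneda, Healy, Papanicolaou, and Papanicolaou (2022), abbreviated AHPP below, used a one-factor model to explain why this portfolio resembles the market. Their Theorem 2.1 says that the top eigenvector approaches the direction of $\sigma^{-1}\beta$, the vector of betas over volatilities, and that the top eigenvalue is asymptotic to the spike $h_m^2\|\sigma^{-1}\beta\|^2$. They assume that $N/T$ has a positive limit, that the spike is of order $N$, that the standardized residual matrix has mean squared norm $O(T)$, and that the sample volatilities converge uniformly.

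The norm assumption is restrictive. A matrix norm dominates every entry, so for i.i.d. residuals and bounded volatilities it forces tails of order $x^{-4}$. Measured tail exponents of stock returns are closer to three (Plerou et al. (1999)). The theorem also leaves open how strong the market factor has to be, and what the eigenvector does when the factor is too weak.

We answer both questions for diverging spikes, when the residuals are exchangeable in time and independent across small clusters. There are two obstacles to recovery. The first is ordinary sampling noise, of size $N/T$, which degrades the eigenvector gradually. The second is the single most volatile day in the sample. It acts as a competing factor, and once it is stronger than the market the eigenvector loses its alignment with the betas altogether.

**1.1. Background.** For covariance matrices with light tails, the transition for bounded spikes is due to Baik, Ben Arous, and Péché (2005) and Paul (2007). Diverging spikes are treated by Shen, Shen, and Marron (2016) and Wang and Fan (2017). The eigenvalue $\theta+\gamma$ and the squared cosine $\theta/(\theta+\gamma)$ are familiar from this literature.

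For spiked correlation matrices, Morales-Jimenez et al. (2021) obtain fluctuations in a block model. Fan, Guo, and Zheng (2022) locate the spiked eigenvalues under more than six moments. Yin and Zhou (2026) and Zhou and Yin (2026) allow diverging spikes and a general bulk, and prove central limit theorems under four moments. All of these take $N$ proportional to $T$. Under their assumptions every diverging spike is recovered, so the second obstacle does not appear.

Without a spike, Heiny and Mikosch (2018) studied the extreme eigenvalues below four moments. The closest work to ours is Li et al. (2026), who treat i.i.d. entries of finite variance with $N$ proportional to $T$. They show that outliers are caused by several large entries falling on the same day, and they locate the bounded outliers exactly. For tails such as $x^{-2}(\log x)^{-2}$ they prove that the top eigenvalue diverges, without a rate. This collision mechanism is the one at work here. Discontinuous eigenvector transitions in other spiked models are discussed by Bocchi et al. (2026).

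Our norm estimate has several antecedents. Seginer (2000) compared the norm of an i.i.d. matrix with its largest row and column, up to a constant factor. Krivelevich and Sudakov (2003) showed that the top eigenvalue of a sparse random graph is set by its largest degree. We use the method of Benaych-Georges, Bordenave, and Knowles (2020), which combines an Ihara–Bass formula with a count of nonbacktracking walks. See Bordenave and Collins (2019) for matrix weights and Dumitriu and Zhu (2024) for rectangular matrices. In our problem the entries of a row are dependent, because each row is centered and normalized.

**1.2. Contributions of this paper.** Theorem 2.1 gives the top eigenvalue, the alignment of the top eigenvector, and the in-sample $R^2$ of the eigenportfolio against the market. It holds for all $N$ and $T$ and all residual laws that satisfy the independence and exchangeability requirements of Condition 2.1. Its main ingredient is Proposition 2.2, which identifies the top eigenvalue of the residual correlation matrix with leading constant one and with no logarithmic loss.

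Under uniformly integrable squared residuals, Theorem 2.3 restates the result for the population betas. Away from the threshold, it gives a necessary and sufficient condition for the two conclusions of AHPP. Corollary 2.5 shows that for independent stocks with $2+p$ moments, a diverging spike is recovered exactly when it is much larger than $N/T$. It also exhibits an all-or-nothing transition for heavier tails of finite variance. Theorem 3.1 allows arbitrary dependence across stocks, for i.i.d. days and small residual variance in the direction of the betas.

Section 2 states the main results, Section 3 treats dependent stocks and recovers the theorem of AHPP, and Section 4 concludes. The longer proofs are in Appendices A–D.

## 2. Eigenportfolios in the spike model.

The returns follow

$$r_i(t)=r_0+\beta_i(r_m(t)-r_0)+\epsilon_i(t),\qquad 1\le i\le N,\quad 1\le t\le T,\tag{1}$$

where $T\ge3$ and $\beta\neq0$ is deterministic. We regard $r_i$, $r_m$, and $\epsilon_i$ as vectors in $\mathbb R^T$, and put

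$$n=T-1,\qquad \gamma=N/n,\qquad P=I-\mathbf 1\mathbf 1^*/T .$$

The sample standard deviations are $h_i=\|Pr_i\|/\sqrt n$, $h_m=\|Pr_m\|/\sqrt n$, and $\hat\omega_i=\|P\epsilon_i\|/\sqrt n$. We assume throughout that they are almost surely positive, so that all correlations are defined. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

**2.1. The eigenportfolio, the spike, and the most volatile day.** Define the unit vectors

$$y_i=\frac{Pr_i}{\|Pr_i\|},\qquad v=\frac{Pr_m}{\|Pr_m\|},\qquad e_i=\frac{P\epsilon_i}{\|P\epsilon_i\|}.$$

Let $Y$ have rows $y_i^*$. The sample correlation matrix is $\widehat\rho=YY^*$. Let $\lambda_1$ be its top eigenvalue, $U$ a corresponding unit eigenvector, and $V=Y^*U/\sqrt{\lambda_1}$. The principal eigenportfolio has weights proportional to $U_i/h_i$, so its centered returns are proportional to $V$. Hence $(v^*V)^2$ is the in-sample $R^2$ of its regression on the market.

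The standardized betas and the spike are defined by

$$\tau_i^2=\beta_i^2h_m^2+\hat\omega_i^2,\qquad \alpha_i=\frac{\beta_ih_m}{\tau_i},\qquad \theta=\|\alpha\|^2,\qquad u=\frac{\alpha}{\sqrt\theta}.\tag{2}$$

These are sample versions of the quantities in AHPP, and they exist without any moment assumption.

To measure the volatility of a day, put

$$x_i(t)=\frac Tn\,e_i(t)^2,\qquad \ell(t)=\sum_{i=1}^Nx_i(t),\qquad L=\max_t\ell(t).$$

Since $e_i\perp\mathbf 1$, we have $0\le x_i(t)\le1$. The average of $\ell(t)$ over the days is exactly $\gamma$. We set

$$\Lambda=\mathbb EL,\qquad K=\Lambda-\gamma\ge0.\tag{3}$$

The number $K$ depends only on $N$, $T$, and the law of the residuals.

**2.2. The principal eigenpair.** Our basic assumption concerns only the dependence structure.

**Condition 2.1.**

1. *The residuals are independent of $r_m$.*
2. *The stocks are divided into clusters of at most $b$ stocks, and the residuals of different clusters are independent.*
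3. *The joint law of the residuals of each cluster is invariant under permutations of the days.*

Different stocks may have different laws, which may be asymmetric and may vary with $N$ and $T$. The market series is arbitrary.

**Theorem 2.1.** *Assume Condition 2.1, and let*

$$\Delta=b\sqrt{(1+\theta+\Lambda)(1+\theta/T)} .$$

*For each $\nu\in(0,1)$ there is a constant $C_\nu$, depending only on $\nu$, such that with probability at least $1-\nu$,*

$$\big|\lambda_1-\gamma-\max(\theta,K)\big|\le C_\nu\Delta,\tag{4}$$

$$\big|(v^*V)^2-\mathbf 1_{\{\theta>K\}}\big|\le C_\nu\frac{\Delta^2}{(\theta-K)^2},\tag{5}$$

$$\Big|(u^*U)^2-\frac{\theta}{\theta+\gamma}\mathbf 1_{\{\theta>K\}}\Big|\le C_\nu\frac{\Delta}{\theta+\Lambda}\Big(1+\frac{\theta}{|\theta-K|}\Big).\tag{6}$$

*Proof.* See Appendix A. ∎

When $\theta+\Lambda\ge1$, the relative error satisfies

$$\frac{\Delta}{\theta+\Lambda}\le b\sqrt{\frac2{\theta+\Lambda}+\frac2T}.\tag{7}$$

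For fixed $b$ it therefore vanishes as soon as $\theta$ and $T$ diverge, whatever the value of $N$.

*Remark 2.1 (main idea of Theorem 2.1).* We work with the $T\times T$ matrix $Y^*Y$, which is close to $\theta vv^*+\sum_ie_ie_i^*$. The off-diagonal part of the sum is of lower order, and its diagonal entries are essentially the $\ell(t)$. Exchangeability makes the market direction $v$ see only their average $\gamma$. There are thus two candidates for the top eigenvalue: $\theta+\gamma$ from the market, and $K+\gamma$ from the most volatile day.

The step that needs the most work is the following statement about the residuals alone.

**Proposition 2.2.** *Assume items 2 and 3 of Condition 2.1, and let $\mu_0$ be the top eigenvalue of the sample correlation matrix of the residuals. Then $\mu_0\ge L$ and, for an absolute constant $C$,*

$$\mathbb E(\mu_0-L)\le Cb\sqrt{1+\Lambda},\qquad \operatorname{var}(L)\le b\Lambda .$$

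*Proof.* See Appendix B. ∎

**2.3. Population betas and the size of the threshold.** We now consider a sequence of models indexed by $T\to\infty$, with $N=N(T)$ arbitrary.

**Condition 2.2.**

1. *The vectors $\epsilon(1),\dots,\epsilon(T)\in\mathbb R^N$ are i.i.d., centered, and independent of $r_m$. Their coordinates have variances $\omega_i^2\in(0,\infty)$, and the variables $\epsilon_i(1)^2/\omega_i^2$ are uniformly integrable over $i$ and $T$.*
2. *There are numbers $\sigma_m>0$ such that $h_m/\sigma_m\to1$ in probability.*

Let $\sigma$ be the diagonal matrix with entries $\sigma_i=(\beta_i^2\sigma_m^2+\omega_i^2)^{1/2}$, and put

$$\alpha^0=\sigma_m\sigma^{-1}\beta,\qquad \theta_0=\|\alpha^0\|^2,\qquad u_0=\frac{\sigma^{-1}\beta}{\|\sigma^{-1}\beta\|}.$$

Up to the sign of $U$, the two conclusions of AHPP, read in probability, are

$$\lambda_1/\theta_0\to1,\qquad |u_0^*U|\to1.\tag{8}$$

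**Theorem 2.3.** *Assume Conditions 2.1 and 2.2, with $b$ fixed and $\theta_0\to\infty$. Then*

$$\frac{\lambda_1}{\gamma+\max(\theta_0,K)}\to1\quad\text{in probability.}$$

*If either $\liminf|K/\theta_0-1|>0$ or $\theta_0/\gamma\to0$, then also*

$$(u_0^*U)^2-\frac{\theta_0}{\theta_0+\gamma}\mathbf 1_{\{\theta_0>K\}}\to0\quad\text{in probability.}$$

*In particular, when $\liminf|K/\theta_0-1|>0$, each of the two limits in (8) holds if and only if $N/(T\theta_0)\to0$ and $\theta_0>K$ for all large $T$.*

*Proof.* See Appendix C. ∎

It remains to compute $K$. By the *homogeneous model* we mean that $N/T\to\eta\in(0,\infty)$ and that all the $\epsilon_i(t)$ are independent copies of a fixed atomless variable $\xi$ with mean zero and variance one. We then write $q(y)=\mathbb P(|\xi|>y)$.

**Proposition 2.4.** *Assume Condition 2.1.*

1. *For all residual laws, $K\le2b(\log T+\sqrt{\gamma\log T})$. If $b=1$ and $\gamma$ is bounded, then $K\le(1+o(1))\log T/\log\log T$.*
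2. *If $b$ is fixed, item 1 of Condition 2.2 holds, and $\mathbb E|\epsilon_i(1)/\omega_i|^{2+p}$ is uniformly bounded for some $p>0$, then $K=O(1+\sqrt\gamma)$.*
3. *In the homogeneous model, if $\mathbb E|\xi|^{2+p}=\infty$ for every $p>0$, then $\limsup K=\infty$.*
4. *In the homogeneous model, if $q(y)=y^{-2}(\log y)^{-a+o(1)}$ with $a>1$, then $K\sim\dfrac{\log T}{(1+a)\log\log T}$.*
5. *There is a homogeneous model with $\limsup K\log\log T/\log T=1$.*

*Proof.* See Appendix C. ∎

In the homogeneous model, items 2 and 3 are close to what Theorems 1.1–1.3 of Li et al. (2026) give for $\mu_0$. Item 4 and Proposition 2.2 supply the rate of divergence in their example, namely $\mu_0\sim\log T/(3\log\log T)$.

**Corollary 2.5.** *Assume Conditions 2.1 and 2.2, with $b$ fixed and $\theta_0\to\infty$. All limits are in probability.*

1. *Under the moment bound of Proposition 2.4(2), and for any $N(T)$,*
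$$\frac{\lambda_1}{\theta_0+\gamma}\to1,\qquad (u_0^*U)^2-\frac{\theta_0}{\theta_0+\gamma}\to0 .$$
*If also $N=O(T^3)$ and $\theta_0/\sqrt\gamma\to\infty$, then $(v^*V)^2\to1$.*
2. *In the homogeneous model, (8) holds for every choice of betas with $\theta_0\to\infty$ if and only if $\mathbb E|\xi|^{2+p}<\infty$ for some $p>0$.*
3. *In the setting of Proposition 2.4(4), let $\theta_0\sim s\log T/\log\log T$. Then $|u_0^*U|\to1$ if $s>1/(1+a)$, and $u_0^*U\to0$ if $s<1/(1+a)$.*

*Proof.* In item 1 we have $K=o(\theta_0+\gamma)$. Along any subsequence with $\theta_0<2K$ this forces $\theta_0/\gamma\to0$. Hence Theorem 2.3 applies both there and along subsequences with $\theta_0\ge2K$, and it gives the first two limits. If $N=O(T^3)$, Lemma C.1 gives $\theta/\theta_0\to1$. Moreover $\gamma/T=O(\sqrt\gamma)=o(\theta_0)$, so $K=o(\theta_0)$ and $\Delta=o_P(\theta_0)$. Now apply (5).

Sufficiency in item 2 follows from item 1. For necessity, take a subsequence with $K\to\infty$. Equal betas can produce any $\theta_0\in(0,N)$, so we may choose $\theta_0=\sqrt K$ on this subsequence and $\theta_0=N/2$ elsewhere. Theorem 2.3 then gives $u_0^*U\to0$ on the subsequence. Item 3 follows directly from Theorem 2.3 and Proposition 2.4(4). ∎

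Item 1 separates two properties that coincide in AHPP. When $\sqrt\gamma\ll\theta_0\ll\gamma$ and $N=O(T^3)$, the eigenportfolio tracks the market in sample, although $U$ is asymptotically orthogonal to $\sigma^{-1}\beta$.

## 3. Arbitrary dependence across stocks.

Sector factors and common volatility shocks violate the cluster assumption. The competitor of the market is then no longer determined by $L$, but the transition persists. Put

$$s_i=\hat\omega_i/\tau_i,\qquad W=\sum_is_i^2e_ie_i^*,\qquad \mu=\|W\| .\tag{9}$$

Thus $\mu$ is the top eigenvalue of the sample covariance matrix of the scaled residuals $\epsilon_i/\tau_i$.

**Theorem 3.1.** *Assume Condition 2.2, and let $\Omega$ be the covariance matrix of $\epsilon(1)$. Suppose that $u_0^*\sigma^{-1}\Omega\sigma^{-1}u_0=o(\theta_0)$.*

1. *If $N/(T\theta_0)\to0$, then $\lambda_1/\max(\theta_0,\mu)\to1$ in probability. For each fixed $c>0$, on the event $|\mu/\theta_0-1|\ge c$, both $(u_0^*U)^2$ and $(v^*V)^2$ equal $\mathbf 1_{\{\theta_0>\mu\}}+o_P(1)$.*
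2. *We have $\lambda_1/\theta_0\to1$ in probability if and only if $N/(T\theta_0)\to0$ and $(\mu/\theta_0-1)_+\to0$ in probability.*

*Proof.* See Appendix D. ∎

In this setting the residual eigenvalue need not be bounded, or even small compared with the spike. Any fixed fraction of the spike below one is allowed.

*Remark 3.1 (the theorem of AHPP).* Lemma A.1 below holds for all data, with no exchangeability. Take $\gamma'=0$ and $\Lambda'=\mu$ there. Since $\|g\|\le\sqrt{\theta\mu}$ and $\|d\|\le2\sqrt\mu$, we get $\delta\le12\sqrt{\mu(\theta+\mu)}$. So $\mu/\theta\to0$ alone implies $\lambda_1/\theta\to1$ and $|u^*U|\to1$.

Under the hypotheses of AHPP, with $h=\operatorname{diag}(h_i)$, we have $\|h^{-1}\epsilon\|^2/n=O_P(1)$. As $h_i^2\le2\tau_i^2$, this gives $\mu=O_P(1)$. Both $\alpha v^*$ and $h_mh^{-1}\beta v^*$ are then within $O_P(1)$ of $Y$, so $\|\alpha-h_m\sigma^{-1}\beta\|=o_P(\sqrt N)$. Their two limits follow in probability. They also hold in mean, because $\lambda_1\le N$ and $h_m$ converges in mean square.

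## 4. Summary and conclusions.

For residuals that are exchangeable in time and independent across bounded clusters, three numbers determine the principal eigenpair to first order when the spike diverges. They are the spike $\theta$, the aspect ratio $\gamma$, and the excess volatility $K$ of the most volatile day. Away from the threshold, recovery requires exactly that $\theta\gg\gamma$ and $\theta>K$. With $2+p$ moments the second requirement follows from the first. With finite variance alone it can be the binding one.

We have not described the window around $\theta=K$, the exact limits for bounded spikes, or the fluctuations. Serial dependence such as volatility clustering is covered only by the deterministic bounds of Lemma A.1.

## Appendix A. Proof of Theorem 2.1.

Let $G=Y^*Y$. Its top eigenpair is $(\lambda_1,V)$. With the notation of (2) and (9), we have $\alpha_i^2+s_i^2=1$. Put

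$$z_i=\frac{Pr_i}{\sqrt n\,\tau_i}=\alpha_iv+s_ie_i,\qquad d_i=2\alpha_is_i\,v^*e_i,\qquad g=\sum_i\alpha_is_ie_i ,$$

and let $Z$ have rows $z_i^*$. Then $\|z_i\|^2=1+d_i$ and $y_i=z_i/\|z_i\|$.

**Lemma A.1.** *For any data and any real numbers $\gamma'$ and $\Lambda'$, let*

$$\delta_1=2\|g\|+4\|d\|\sqrt{\theta+\mu},\qquad \delta=\delta_1+2\|Wv-\gamma'v\|+|\mu-\Lambda'| .$$

*Then $\|Y-Z\|_F\le\|d\|\le2\sqrt\mu$ and $\|G-\theta vv^*-W\|\le\delta_1$. Moreover,*

$$|\lambda_1-\max(\theta+\gamma',\Lambda')|\le\delta,\tag{10}$$

$$\big|(v^*V)^2-\mathbf 1_{\{\theta+\gamma'>\Lambda'\}}\big|\le\frac{4\delta^2}{(\theta+\gamma'-\Lambda')^2},\tag{11}$$

$$\big|\sqrt{\lambda_1}\,u^*U-\sqrt\theta\,v^*V\big|\le\frac{\|g\|}{\sqrt\theta}+\|d\|.\tag{12}$$

*Proof.* We have $\|y_i-z_i\|=|1-\|z_i\||\le|d_i|$ and $\|d\|^2\le4v^*Wv\le4\mu$. This proves the first claim. It also gives

$$\sqrt{\lambda_1}\le\|Z\|+\|d\|\le\sqrt\theta+3\sqrt\mu\le4\sqrt{\theta+\mu}.$$

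Next, $Z^*Z-G=\sum_id_iy_iy_i^*$. For a unit vector $w$, the Cauchy–Schwarz inequality and $(w^*y_i)^2\le1$ give

$$\Big|\sum_id_i(w^*y_i)^2\Big|\le\|d\|\Big(\sum_i(w^*y_i)^4\Big)^{1/2}\le\|d\|\sqrt{\lambda_1}.$$

Since $Z^*Z=\theta vv^*+vg^*+gv^*+W$, the second claim follows.

Write $\delta_2=\|Wv-\gamma'v\|$ and $m=\theta+\gamma'$. The top eigenvalue of $\theta vv^*+W$ is at least $\max(m-\delta_2,\mu)$. In the decomposition $\mathbb R^T=\mathbb Rv\oplus v^\perp$, the diagonal blocks of this matrix are at most $m+\delta_2$ and $\mu$, and its off-diagonal block has norm at most $\delta_2$. So the top eigenvalue is at most $\max(m,\mu)+2\delta_2$. This proves (10).

For (11) we may assume $|m-\Lambda'|>2\delta$. Note that $\|Gv-mv\|\le\delta$. If $m>\Lambda'$, then by interlacing the second eigenvalue of $G$ is at most $\mu+\delta_1\le\Lambda'+\delta$. Expanding $v$ in eigenvectors of $G$ gives

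$$(m-\Lambda'-\delta)^2\big(1-(v^*V)^2\big)\le\delta^2 .$$

If $m<\Lambda'$, then $\lambda_1\ge\Lambda'-\delta$, and so $(\Lambda'-m-\delta)|v^*V|\le\delta$. In both cases (11) follows.

Finally, $\sqrt{\lambda_1}\,u^*U=(Y^*u)^*V$ and $Z^*u=\sqrt\theta\,v+g/\sqrt\theta$. This gives (12). ∎

Let $\mathcal F$ be generated by $r_m$ and, for each cluster, the unordered collection of its $T$ daily residual vectors. Then $v$, $\alpha$, $\theta$, and the $s_i$ are $\mathcal F$-measurable. Given $\mathcal F$, the clusters are independent and each $e_i$ is a uniform permutation of a unit vector with zero sum. Writing $\mathbb E_{\mathcal F}$ for conditional expectation, we get

$$\mathbb E_{\mathcal F}e_i=0,\qquad \mathbb E_{\mathcal F}e_ie_i^*=P/n .\tag{13}$$

For centered vectors $X_i$ that are independent across clusters, $\mathbb E\|\sum X_i\|^2\le b\sum\mathbb E\|X_i\|^2$. Let $W_0=\sum_ie_ie_i^*$, so that $\|W_0\|=\mu_0\ge\mu$. From (13),

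$$\mathbb E_{\mathcal F}\|g\|^2\le b\theta,\qquad \mathbb E_{\mathcal F}\|d\|^2\le\frac{4\theta}n,\qquad \mathbb E_{\mathcal F}\|W_0v-\gamma v\|^2\le b\gamma.\tag{14}$$

Also $\mathbb E_{\mathcal F}(e_i^*e_j)^2=1/n$ for $i$ and $j$ in different clusters, so

$$\mathbb E_{\mathcal F}\|W_0-W\|_F^2=\sum_{i,j}\alpha_i^2\alpha_j^2\,\mathbb E_{\mathcal F}(e_i^*e_j)^2\le b\theta+\theta^2/n.\tag{15}$$

Apply Lemma A.1 with $\gamma'=\gamma$ and $\Lambda'=\Lambda$. We use

$$\|Wv-\gamma v\|\le\|W_0v-\gamma v\|+\|W_0-W\|,$$

$$|\mu-\Lambda|\le\|W_0-W\|+(\mu_0-L)+|L-\Lambda| .$$

By (14), (15), Proposition 2.2, and Markov's inequality, with probability at least $1-\nu$ we have

$$\mu\le Cb(1+\Lambda),\qquad \delta\le C\Delta,\qquad \|g\|/\sqrt\theta+\|d\|\le C\sqrt{b+\theta/T},$$

where $C$ depends only on $\nu$. Then (10) and (11) give (4) and (5).

To prove (6), let $\varrho=\Delta/(\theta+\Lambda)$ and $M=\max(\theta+\gamma,\Lambda)\ge(\theta+\Lambda)/2$. If $\delta>M/2$, then $\varrho$ is bounded below and (6) is trivial. Otherwise $\lambda_1\ge M/2$, so

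$$|\theta/\lambda_1-\theta/M|\le C\varrho,\qquad \sqrt{(b+\theta/T)/\lambda_1}\le C\varrho .$$

Hence (12) yields $|(u^*U)^2-(\theta/M)(v^*V)^2|\le C\varrho$. The left side of (11) is at most one, so it is also at most $2\delta/|\theta-K|$. Since $M=\theta+\gamma$ when $\theta>K$, this proves (6). ∎

## Appendix B. Proof of Proposition 2.2.

Testing $W_0$ on the normalized $t$th column of $P$ gives $\mu_0\ge\ell(t)$. Hence $\mu_0\ge L$.

Let $L_j$ be the value of $L$ computed without cluster $j$. Then $0\le L-L_j\le b$ and $\sum_j(L-L_j)\le L$. The Efron–Stein inequality (Boucheron, Lugosi, and Massart (2013)) gives

$$\operatorname{var}(L)\le\sum_j\mathbb E(L-L_j)^2\le b\Lambda .$$

Let $H_i$ be $e_ie_i^*$ with its diagonal set to zero, and let $H=\sum_iH_i$. The diagonal entries of $W_0$ are $(n/T)\ell(t)$. By (13), $\mathbb EH=(\gamma/T)(I-\mathbf 1\mathbf 1^*)\preceq(L/T)I$. Therefore

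$$\mu_0\le L+\|H-\mathbb EH\|.\tag{16}$$

Split the stocks into $b$ groups, each containing at most one stock from every cluster. The value of $\Lambda$ for a group is at most that for all the stocks. By the triangle inequality, it suffices to prove for independent $e_i$ that

$$\mathbb E\|H-\mathbb EH\|\le C\sqrt{1+\Lambda}.\tag{17}$$

Let $A_i=\zeta_iH_i$, where the $\zeta_i$ are independent uniform signs, independent of the residuals. Each $H_i$ is a difference of two positive semidefinite contractions, so $\|A_i\|\le1$. For $k\ge1$ define

$$B_j=\sum A_{i_1}\cdots A_{i_k},\qquad B=\sum_jB_j,$$

where the first sum is over words with $i_k=j$ and $i_a\ne i_{a+1}$ for all $a<k$. We need three lemmas. The first is an Ihara–Bass argument.

**Lemma B.1.** *Let $0<z\le1/2$, and suppose that*

$$R:=z^k\Big(\|B\|+2z\sqrt N\big(\textstyle\sum_j\|B_j\|^2\big)^{1/2}\Big)<1 .$$

*Then $\|\sum_iA_i\|\le1/z+2z\|\sum_iA_i^2\|$.*

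*Proof.* For real $|w|\le z$, consider the symmetric matrix

$$Q(w)=I-\sum_iwA_i(I+wA_i)^{-1}.$$

Suppose that $Q(w)f=0$ with $\|f\|=1$. Put $f_i=(I+wA_i)^{-1}f$, so that $\|f_i\|\le2$. Then

$$f=w\sum_jA_jf_j,\qquad f_i=f-wA_if_i=w\sum_{j\ne i}A_jf_j .$$

Substituting the second identity repeatedly into the first gives

$$f=w^k\sum_jB_jf_j=w^k\Big(Bf-w\sum_jB_jA_jf_j\Big).$$

Hence $1\le R$, a contradiction. So $Q(w)$ is invertible on $[-z,z]$. As $Q(0)=I$, it is positive definite there. Now

$$wA_i(I+wA_i)^{-1}=wA_i-w^2A_i^2(I+wA_i)^{-1}\succeq wA_i-2w^2A_i^2 .$$

Thus $w\sum A_i\preceq I+2w^2\sum A_i^2$. Take $w=\pm z$. ∎

The second lemma replaces independence within a row.

**Lemma B.2.** *For distinct days $t_1,\dots,t_D$ and integers $m_1,\dots,m_D\ge1$,*

$$\Big|\mathbb E\prod_{a=1}^De_i(t_a)^{m_a}\Big|\le(D/T)^D .$$

*Proof.* By conditioning, we may assume that $e_i$ is a uniform permutation of a fixed unit vector $f$ with zero sum. The power sums $p_m=\sum_tf(t)^m$ satisfy $|p_m|\le1$ for every $m\ge1$. The expectation equals $(T-D)!/T!$ times the sum of $\prod_af(j_a)^{m_a}$ over distinct $j_1,\dots,j_D$.

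The indicator that the $j_a$ are distinct is the determinant of the matrix $(\mathbf 1_{\{j_a=j_{a'}\}})$. Expanding it writes the sum as $D!$ signed products of power sums, with one factor for each cycle of a permutation. So the expectation is at most $\binom TD^{-1}\le(D/T)^D$ in absolute value. ∎

**Lemma B.3.** *There are absolute constants $C_0\ge1$ and $T_0$ such that, for $T\ge T_0$ and $k=\lceil\log T\rceil$, both $\mathbb E\|B\|_F^2$ and $\sum_j\mathbb E\|B_j\|_F^2$ are at most $T(C_0\bar\gamma)^k$, where $\bar\gamma=\max(1,N/T)$.*

*Proof.* An entry of $B$ is a sum over paths $t_0,i_1,t_1,\dots,i_k,t_k$ in the complete bipartite graph of days and stocks. These paths satisfy $i_a\ne i_{a+1}$, and also $t_{a-1}\ne t_a$ because the $A_i$ have zero diagonal. Both quantities in the lemma are bounded by the sum, over pairs of such paths with common endpoints, of the absolute value of the expected weight. A pair forms a closed walk of length $4k$.

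Let the simple graph traced by the walk have $m$ edges and $j$ vertices, of which $r$ are stocks. Put $\chi=m-j+1\ge0$. All vertices except possibly $t_0$ and $t_k$ have degree at least two. The sum of $\deg-2$ over all vertices is $2\chi-2$. Hence every degree is at most $2\chi+2$.

There are $2k$ visits to stocks. The random signs make the expectation vanish unless each stock is visited an even number of times, so we may assume $r\le k$. By independence of the stocks and Lemma B.2, the expected weight is at most

$$\big((2\chi+2)/T\big)^m\le(2\chi+2)^{4k}T^{-m}$$

in absolute value.

We next count walks up to relabeling of days and stocks. Each step does one of three things: it goes to a new vertex, it follows one of at most $2\chi+2$ edges already used at the current vertex, or it takes a new edge to an old vertex. The last case occurs exactly $\chi$ times, each time with at most $4k$ possible endpoints. So there are at most $(2\chi+4)^{4k}(4k)^\chi$ classes with a given $\chi$. Each has at most $N^rT^{j-r}\le\bar\gamma^kT^j$ labelings.

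Since $j-m=1-\chi$, the total is at most

$$T\bar\gamma^k\sum_{\chi\ge0}(2\chi+4)^{8k}(4k/T)^\chi .$$

For $T\ge T_0$ we have $4k/T\le e^{-k/2}$. The last sum is then at most $C_0^k$, with $C_0=\sum_{\chi\ge0}(2\chi+4)^8e^{-\chi/2}$. ∎

We can now prove (17). Let $X=\mathbb E\|H-\mathbb EH\|$. Symmetrization gives $X\le2\mathbb E\|\sum A_i\|$, and we also have $\mathbb E\|\sum A_i\|_F^2\le N$. For $T<T_0$ these give $X\le2\sqrt{T_0\gamma}$, which suffices.

For $T\ge T_0$, take $z=c/\sqrt{1+\Lambda}$ with $c=\min\{1/32,(e^3C_0)^{-1/2}\}$. Since $\bar\gamma\le1+\Lambda$, we have $z^2C_0\bar\gamma\le e^{-3}$ and $z^2N\le T$. By Lemma B.3,

$$\mathbb P(R\ge1)\le\mathbb ER^2\le2(1+4T)\,T\,e^{-3k}\le10/T .$$

By the Cauchy–Schwarz inequality, the event $\{R\ge1\}$ contributes at most $\sqrt{10\gamma}$ to $\mathbb E\|\sum A_i\|$.

On the complement we use Lemma B.1. We have $A_i^2\preceq2e_ie_i^*+2\operatorname{diag}(e_i(t)^2)$, so $\|\sum A_i^2\|\le4\mu_0$. By (16), $\mathbb E\mu_0\le\Lambda+X$. Therefore

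$$X\le2/z+16z(\Lambda+X)+2\sqrt{10\gamma}.$$

As $16z\le1/2$ and $\gamma\le\Lambda$, this proves (17) and the proposition. ∎

## Appendix C. Proofs of Theorem 2.3 and Proposition 2.4.

The following lemma takes the place of uniform convergence of the sample volatilities. It uses no independence across stocks.

**Lemma C.1.** *Under item 1 of Condition 2.2, there is $c>0$ such that $\mathbb P(\hat\omega_i<\omega_i/2)\le e^{-cT}$ for all $i$ and $T$. Under both items,*

$$\sum_i(\alpha_i^0)^2(\tau_i/\sigma_i-1)^2=o_P(\theta_0),\qquad \|\alpha-\alpha^0\|^2=o_P(\theta_0)+O_P(Ne^{-cT}).$$

*Proof.* With $J=\lfloor T/2\rfloor\ge n/2$, we have

$$\frac{n\hat\omega_i^2}{\omega_i^2}\ge\sum_{j=1}^J\frac{(\epsilon_i(2j)-\epsilon_i(2j-1))^2}{2\omega_i^2}.$$

The summands are independent, have mean one, and are uniformly integrable. Truncate them at a fixed level that keeps their mean above $3/4$. By Hoeffding's inequality, the sum is at least $J/2$ outside an event of probability $e^{-cT}$. This is the first claim.

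The law of large numbers under uniform integrability gives $\max_i\mathbb E|\hat\omega_i^2/\omega_i^2-1|\to0$. The ratio $\tau_i^2/\sigma_i^2$ is a convex combination of $h_m^2/\sigma_m^2$ and $\hat\omega_i^2/\omega_i^2$. Hence

$$(\tau_i/\sigma_i-1)^2\le|h_m^2/\sigma_m^2-1|+|\hat\omega_i^2/\omega_i^2-1|,$$

and the second claim follows.

If $h_m\ge\sigma_m/2$ and $\hat\omega_i\ge\omega_i/2$, then $\tau_i\ge\sigma_i/2$, and so

$$|\alpha_i-\alpha_i^0|\le2|\alpha_i^0|\big(|h_m/\sigma_m-1|+|\tau_i/\sigma_i-1|\big).$$

The stocks with $\hat\omega_i<\omega_i/2$ number $O_P(Ne^{-cT})$, and each contributes at most $4$ to $\|\alpha-\alpha^0\|^2$. ∎

*Proof of Theorem 2.3.* By Lemma C.1, $\|\alpha-\alpha^0\|^2=o_P(\theta_0+\gamma)$. Passing to subsequences, we may assume that $\gamma/\theta_0$ is either bounded or tends to infinity.

In the first case $\theta/\theta_0\to1$ and $\|u-u_0\|\to0$ in probability. Both limits follow from (4), (6), and (7).

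In the second case $\theta=o_P(\gamma)$ and $\Lambda\ge\gamma\to\infty$. By (4) and (7), $\lambda_1/\Lambda\to1$, which is the first limit. Moreover,

$$\sqrt{\lambda_1}\,|u_0^*U|\le\|Y^*u_0\|\le\sqrt\theta+\Big\|\sum_iu_{0,i}s_ie_i\Big\|+\|d\| .$$

The middle term has second moment at most $b$. By (14), the right side is $o_P(\sqrt\gamma)$. So $u_0^*U\to0$, which is the second limit.

The final assertion of the theorem is read off from the two limits. ∎

*Proof of Proposition 2.4.* With the $b$ groups of Appendix B, $K$ is at most the sum of the values of $K$ for the groups. So we may take $b=1$.

*Upper bounds.* Let $\kappa=\sum_i\mathbb Ex_i(1)^2\le\gamma$. For $x\in[0,1]$ and $w>0$ we have $e^{wx}\le1+wx+(e^w-1-w)x^2$. Independence and Jensen's inequality, applied to $e^{wL}\le\sum_te^{w\ell(t)}$, give

$$K\le\frac{\log T+\kappa(e^w-1-w)}{w}.\tag{18}$$

The choice $w=\min(1,\sqrt{\log T/\kappa})$ yields

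$$K\le2\log T+2\sqrt{\kappa\log T}.\tag{19}$$

For bounded $\gamma$, take $e^w=\log T/\log\log T$ in (18). This proves item 1.

Let $\bar\epsilon_i$ be the sample mean of $\epsilon_i$. By Lemma C.1, outside an event of probability $e^{-cT}$,

$$x_i(1)\le\min\Big\{1,\ \frac{9(\epsilon_i(1)-\bar\epsilon_i)^2}{T\omega_i^2}\Big\}.\tag{20}$$

In item 2 we may assume $p\le2$. Since $x^2\le x^{1+p/2}$ on $[0,1]$, (20) gives $\kappa\le C\gamma T^{-p/2}$. If $\gamma\le T^{p/4}$, then (18) with $w=(p/4)\log T$ gives $K=O(1)$. Otherwise (19) gives $K=O(\sqrt\gamma)$. This proves item 2.

In item 4, (20) gives

$$\mathbb Ex_i(1)^2\le C\,\mathbb E\min(1,\xi^4/T^2)+C\,\mathbb E\bar\epsilon_i^2/T+e^{-cT}.$$

The first expectation equals $T^{-2}\int_0^{\sqrt T}4y^3q(y)\,dy$, which is at most $T^{-1}(\log T)^{-a+o(1)}$. The other two terms are $O(T^{-2})$. Thus $\kappa\le(\log T)^{-a+o(1)}$. Taking $w=(1+a-\varepsilon)\log\log T$ in (18) and letting $\varepsilon\downarrow0$ gives the upper bound in item 4.

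*Lower bounds.* Consider the homogeneous model, and fix $M\ge3$. Let $m$ and $S$ be the mean and the centered sum of squares of $\epsilon_i(2),\dots,\epsilon_i(T)$. Then

$$x_i(1)=\frac{X}{S+X},\qquad X=\frac nT(\epsilon_i(1)-m)^2 .$$

The event $\{S\le2T,\ |m|\le1\}$ is independent of $\epsilon_i(1)$, and its probability tends to one. On this event, for large $T$, the inequality $|\epsilon_i(1)|>M\sqrt T$ implies $X\ge M^2T/2$. Hence, with $c_M=M^2/(M^2+4)$,

$$\mathbb P(x_i(1)\ge c_M)\ge\pi:=q(M\sqrt T)/2 .$$

Since $\sum_tx_i(t)=T/n<2c_M$, a stock has at most one day with $x_i(t)\ge c_M$. The numbers $N_t$ of such stocks on each day are therefore cell counts of a multinomial distribution. For these, Mallows (1968) proved that $\mathbb P(N_t<k\text{ for all }t)\le\prod_t\mathbb P(N_t<k)$.

Finite variance gives $N\pi\to0$. So for large $T$ and $1\le k\le N$,

$$\mathbb P(N_t\ge k)\ge\binom Nk\pi^k(1-\pi)^N\ge\tfrac12(N\pi/k)^k .$$

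We conclude that, along any sequence,

$$T(N\pi/k)^k\to\infty\quad\text{implies}\quad\Lambda\ge(1-o(1))\,c_Mk.\tag{21}$$

Since $\gamma$ is bounded, $K=\Lambda+O(1)$.

For item 3, fix $k$ and take $M=3$. There are arbitrarily large $y$ with $q(y)\ge y^{-2-1/k}$, since otherwise the moment of order $2+1/(2k)$ would be finite. For $T=\lfloor y^2/9\rfloor$ we get $T(N\pi/k)^k\ge c_k\sqrt T$ with $c_k>0$. By (21), $\limsup\Lambda\ge9k/13$, and $k$ is arbitrary.

For item 4, $N\pi=(\log T)^{-a+o(1)}$. With

$$k=\Big\lfloor\frac{(1-\varepsilon)\log T}{(1+a)\log\log T}\Big\rfloor$$

we get $T(N\pi/k)^k=T^{\varepsilon+o(1)}$. Apply (21), and then let $\varepsilon\downarrow0$ and $M\to\infty$.

For item 5, put $y_j=\exp(e^j)$. Spread mass $(10j^2y_j^2)^{-1}$ uniformly on $\{y_j\le|y|\le2y_j\}$ for each $j\ge1$. These masses contribute less than $1/2$ to the variance. Spread the remaining mass uniformly on a symmetric interval chosen to make the variance one. Along $T=\lfloor y_j^2/M^2\rfloor$ we have $N\pi\ge(\log T)^{-o(1)}$, so the preceding argument applies with $a=0$. The matching upper bound is item 1. ∎

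## Appendix D. Proof of Theorem 3.1.

Regard all the stocks as one cluster and define $\mathcal F$ as in Appendix A. Then (13) and the bound on $d$ in (14) still hold, and $\mu$ is $\mathcal F$-measurable. Also

$$\mathbb E_{\mathcal F}\,v^*Wv=(N-\theta)/n.\tag{22}$$

Suppose first only that $\gamma=O(\theta_0)$. Lemma C.1 gives $\theta/\theta_0\to1$ and $\|u-u_0\|\to0$ in probability. Put

$$g_0=\sum_i\alpha_i^0\frac{\tau_i}{\sigma_i}s_ie_i=\sum_i\alpha_i^0\frac{P\epsilon_i}{\sigma_i\sqrt n}.$$

By hypothesis, $\mathbb E\|g_0\|^2=\theta_0\,u_0^*\sigma^{-1}\Omega\sigma^{-1}u_0=o(\theta_0^2)$. By Lemma C.1,

$$\|g-g_0\|^2\le\mu\sum_i(\alpha_i-\alpha_i^0\tau_i/\sigma_i)^2=o_P(\mu\theta_0).$$

Since also $\|d\|^2=O_P(\theta_0/T)$, we obtain

$$\delta_1=o_P(\theta_0+\mu),\qquad \|g\|/\sqrt\theta+\|d\|=o_P\big(\sqrt{\theta_0+\mu}\big).\tag{23}$$

If $\gamma=o(\theta_0)$, then (22) gives $\|Wv\|^2\le\mu\,v^*Wv=o_P(\mu\theta_0)$. Thus $\delta=o_P(\theta_0+\mu)$ in Lemma A.1 with $\gamma'=0$ and $\Lambda'=\mu$. On the event $|\mu/\theta_0-1|\ge c$ we have $|\mu-\theta_0|\ge c(\theta_0+\mu)/(2+c)$. Item 1 now follows from (10)–(12), and it implies the sufficiency in item 2.

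Conversely, suppose that $\lambda_1/\theta_0\to1$. The matrix $\widehat\rho$ has trace $N$ and rank at most $n$, so $\gamma\le\lambda_1$. Hence $\gamma=O(\theta_0)$, and (23) holds. From $\|G-\theta vv^*-W\|\le\delta_1$ we get

$$\mu\le\lambda_1+\delta_1,\qquad \theta+v^*Wv\le\lambda_1+\delta_1 .$$

The first inequality gives $\mu\le(1+o_P(1))\theta_0$. The second then gives $v^*Wv=o_P(\theta_0)$.

The event $E=\{\mu\le2\theta_0,\ \theta\le2\theta_0\}$ belongs to $\mathcal F$, and its probability tends to one. On $E$ we have $0\le v^*Wv\le2\theta_0$. By (22) and bounded convergence,

$$\mathbb P(E)\,(\gamma-2\theta_0/n)\le\mathbb E[\mathbf 1_E\,v^*Wv]=o(\theta_0).$$

Therefore $\gamma=o(\theta_0)$. ∎
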